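# Operator-valued norms and sublinear moduli in spaces of self-adjoint operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which substitutes for the absolute value are available for vector-valued approximation problems whose image space consists of self-adjoint operators. We prove that $u\mapsto (T(u)^2+\|u\|^2I)^{1/2}$ is sublinear whenever $T$ maps a real Hilbert space linearly into the bounded self-adjoint operators and $\|[T(u),T(v)]\|\le 2\|u\|\|v\|$. The constant $2$ is best possible. We then determine the separable symmetrically normed ideals on $\ell_2$ and the noncommutative $L_p$-spaces, $1\le p<\infty$, that carry a continuous sublinear mapping $g$ with $g(x)\ge\pm x$, and we find the order of the best constants for matrices. On the trace class there is not even a Lipschitz mapping with $g(x)\ge\pm x$. This answers the Lipschitz decomposition problem for ordered Banach spaces in the negative.

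## 1 Introduction

A vector-valued approximation problem measures the error by a sublinear mapping $f$ into an ordered space $W$. The standard example is the absolute value of a Banach lattice. Breckner, Hamel, Löhne and Tammer [4] proved approximate saddle point theorems for such problems without assuming that $W$ is a lattice. In order to bound their multipliers they require a symmetric continuous sublinear majorant of $f$. For the identity of $W$ this is a *sublinear modulus*, that is, a sublinear $g$ with $g(x)\ge\pm x$. The main example of an order that is not a lattice order is that of self-adjoint operators, and there $|x|=(x^2)^{1/2}$ is not subadditive. So it is not clear which error measures exist in this case.

Thompson [19] and Akemann, Anderson and Pedersen [1] obtained triangle inequalities for $|x|$ by inserting unitaries which depend on the summands. These inequalities do not produce a sublinear mapping. Kato [13], Davies [6] and Kosaki [14] studied the norms in which the particular modulus $|x|$ is Lipschitz. De Jeu and Messerschmidt [7] showed that every Banach space with a closed generating cone has a continuous modulus, and Messerschmidt [16] asked whether there is always a Lipschitz one.

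We first show that the triangle inequality is restored by a scalar term of the size of the commutator. A special case of Theorem 2 is the inequality
$$\big((x+y)^2+\kappa I\big)^{1/2}\le\big(x^2+\tfrac\kappa2 I\big)^{1/2}+\big(y^2+\tfrac\kappa2 I\big)^{1/2},\qquad \kappa=\|xy-yx\|,$$
for bounded self-adjoint $x$ and $y$. The theorem yields operator-valued norms on every 2-uniformly convex space. Its constant is sharp for Hilbert spaces, and 2-uniform convexity is necessary for it.

We then show that a scalar term cannot be avoided, whatever formula is used. On Hermitian $n\times n$ matrices with the trace norm, the best sublinear modulus has norm of order $n$, the best convex modulus on the unit ball has norm of order $\sqrt n$, and the best Lipschitz constant of a modulus has order $\log\log n$. We give corresponding estimates for all Schatten norms. They lead to necessary and sufficient conditions for operator ideals and noncommutative $L_p$-spaces, and to a negative answer to the question of [16].

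## 2 Terminology and notations

An *ordered Banach space* is a real Banach space $W$ ordered by a closed, pointed and convex cone $K_W$. Convexity and sublinearity of mappings into $W$ refer to this order. An even sublinear mapping is called a *vectorial seminorm*. Its values lie in $K_W$. It is a *vectorial norm* if it vanishes only at the origin (cf. [12]).

A *modulus* on a set $D\subseteq W$ is a mapping $g:D\to W$ with $-g(x)\le x\le g(x)$ for all $x\in D$. If $D$ is not mentioned, then $D=W$. We use three constants, each of which may be infinite:

- $\operatorname{sub}(W)$ is the infimum of $\sup_{\|x\|\le1}\|g(x)\|$ over all continuous sublinear moduli;
- $\operatorname{con}(W)$ is the same infimum over all continuous convex moduli on the closed unit ball;
- $\operatorname{lip}(W)$ is the infimum of the Lipschitz constants of all moduli.

Let $J:W_0\to W$ and $\Pi:W\to W_0$ be positive linear contractions with $\Pi J=\mathrm{id}$. If $g$ is a modulus for $W$, then $\Pi\circ g\circ J$ is one for $W_0$. Hence
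$$\operatorname{sub}(W_0)\le\operatorname{sub}(W),\qquad \operatorname{con}(W_0)\le\operatorname{con}(W),\qquad \operatorname{lip}(W_0)\le\operatorname{lip}(W).\tag{1}$$
If $W$ has a continuous convex modulus $g$, then $\operatorname{con}(W)<\infty$, because $x\mapsto g(rx)/r$ is bounded on the unit ball for small $r>0$.

A real normed space $U$ is *2-uniformly convex with constant* $c>0$ if
$$\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+2c\|v\|^2\qquad(u,v\in U).$$
Equivalently, all functions $t\mapsto\|u+tv\|^2-ct^2\|v\|^2$ are convex. Hilbert spaces have this property with $c=1$. For $1<p\le 2$, the spaces $L_p$ and the Schatten classes have it with $c=p-1$, see [3].

For a complex Hilbert space $H$ we write $\mathcal S(H)$ for the bounded self-adjoint operators with their usual order. The operator norm is denoted by $\|\cdot\|_\infty$, and $[x,y]:=xy-yx$. We use the operator monotonicity of the square root and Heinz's inequality [11]:
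$$2\|awb\|_\infty\le\|a^2w+wb^2\|_\infty\qquad(a,b\ge0,\ w\text{ bounded}).\tag{2}$$

A *symmetric norm* $\|\cdot\|_E$ is a norm on the finite rank operators on $\ell_2$ which satisfies $\|awb\|_E\le\|a\|_\infty\|w\|_E\|b\|_\infty$ and equals $1$ on projections of rank one. It dominates $\|\cdot\|_\infty$ and is monotone on positive operators. Let $\varphi_E(n)$ be the norm of a projection of rank $n$.

We denote by $W_E^n$ the Hermitian $n\times n$ matrices with this norm, and by $W_E$ the completion of the self-adjoint finite rank operators. The spaces $W_E$ are the self-adjoint parts of the separable symmetrically normed ideals [9]. For the Schatten norms we write $p$ in place of $E$, so that $\varphi_p(n)=n^{1/p}$.

For a $k\times k$ matrix $m$, let $\|m\|_M$ be the norm of the entrywise multiplication $w\mapsto(m_{ij}w_{ij})$ on complex matrices with respect to $\|\cdot\|_E$. This norm is submultiplicative for entrywise products, and
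$$\max|m_{ij}|\le\|m\|_M\le\sum|m_{ij}|,\qquad \|(\alpha_i\beta_j)\|_M\le\max|\alpha_i|\,\max|\beta_j|.\tag{3}$$
Let $\tau_k(E)$ be this norm for the triangular pattern, $m_{ij}=1$ if $i\le j$ and $m_{ij}=0$ otherwise. Put $p^*:=\max\{p,p/(p-1)\}$, with $1^*:=\infty$. By [15] and [10] there are absolute constants $c_0,C_0>0$ with
$$\tau_k(1)=\tau_k(\infty)\ge c_0\log k,\qquad \tau_k(p)\le C_0\,p^*.\tag{4}$$

## 3 Formulation of the majorization problem

We recall the setting of [4]. Let $X,U,V$ be real Banach spaces and $W$ an ordered Banach space. Let $A:X\to U$, $B:X\to V$, $C:X\to W$ be continuous and linear, and let $f:U\to W$ be continuous and sublinear. Given closed convex cones $\mathcal A\subseteq U$, $\mathcal X\subseteq X$, $K_V\subseteq V$ and $b\in V$, one minimizes
$$F(a,\xi):=C(\xi)+f(a-A(\xi))\quad\text{over}\quad S:=\{(a,\xi)\in\mathcal A\times\mathcal X\mid B(\xi)-b\in K_V\}.$$
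The generalized Lagrangean is
$$L(a,\xi,Y,Z):=C(\xi)+Y(a-A(\xi))+Z(b-B(\xi)).$$
Here $Y$ runs through the set $\mathcal Y$ of continuous linear minorants of $f$, and $Z$ through the set $\mathcal Z$ of continuous linear mappings with $Z[K_V]\subseteq K_W$.

Let $\lambda$ be a positive functional on $W$ and $e\in K_W$. A point of $S$ is *$(\lambda,e)$-minimal* if it minimizes $\lambda\circ F$ over $S$ up to the error $\lambda(e)$. A *$(\lambda,e)$-saddle point* minimizes $\lambda\circ L$ in $(a,\xi)\in\mathcal A\times\mathcal X$ and maximizes it in $(Y,Z)\in\mathcal Y\times\mathcal Z$, each up to this error.

The remark following Theorem 2 in [4] uses the condition

(M) there is a continuous vectorial seminorm $g:U\to W$ with $f\le g$.

This condition holds for all $U$ and all $f$ with $\mathcal Y\ne\emptyset$ if and only if $W$ has a continuous sublinear modulus. For necessity take $f=\mathrm{id}_W$. Conversely, let $m$ be such a modulus and let $Y\in\mathcal Y$. Replacing $m(x)$ by $\frac12(m(x)+m(-x))$, we may assume that $m$ is even. Since $f(-u)+Y(u)\ge0$, we can take $g(u):=f(u)+f(-u)+m(Y(u))$.

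**Remark.** Condition (M) is not needed for the boundedness of $\mathcal Y$ if the cone is normal, because $-f(-u)\le Y(u)\le f(u)$. So the negative results below do not affect the saddle point theorems of [4]. They concern the error measures to which these theorems can be applied.

## 4 Theorems on operator-valued norms

**Lemma 1** *Let $x,y\in\mathcal S(H)$ and $\gamma\ge0$, and write*
$$G(t):=\big((x+ty)^2+(1+\gamma t^2)I\big)^{1/2}=h+tg_1+t^2g_2+O(|t|^3).$$
*If $\|[x,y]\|_\infty^2\le4\gamma$, then $g_2\ge0$.*

**Proof.** The square root is analytic on the invertible positive operators, so the expansion exists. The operator $h$ commutes with $x$, and $h^2-x^2=I$. Comparing coefficients in $G(t)^2$ gives
$$hg_1+g_1h=xy+yx,\qquad hg_2+g_2h=y^2-g_1^2+\gamma I.\tag{5}$$
Since $G(t)$ commutes with $x+ty$, we also have
$$yh-g_1x+xg_1=hy.\tag{6}$$
Put $r:=hy-xg_1$ and $z:=hg_1-xy$. The mixed terms in $r^*r-z^*z$ cancel, and therefore
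$$y^2-g_1^2=r^*r-z^*z.\tag{7}$$

We now estimate $z$. By (5) it also equals $yx-g_1h$. We use this expression in $hzh$ and the original one in $xzx$. With (6) we obtain
$$hzh+xzx=h(yh-g_1x+xg_1)x-hg_1-x^2yx=yx-hg_1.$$
Consequently
$$z+hzh+xzx=[y,x].\tag{8}$$
The operator $q:=h+x$ is positive and has the inverse $h-x$. For bounded $w$ define
$$\Theta(w):=\tfrac12\big(q^{1/2}wq^{1/2}+q^{-1/2}wq^{-1/2}\big).$$
Then (8) reads $2\Theta(\Theta(z))=[y,x]$. Apply (2) with $a=q^{1/2}$, $b=q^{-1/2}$ and $q^{-1/2}wq^{1/2}$ in place of $w$. This gives $\|w\|_\infty\le\|\Theta(w)\|_\infty$, an inequality of the type found in [5]. Hence $\|z\|_\infty\le\frac12\|[x,y]\|_\infty\le\sqrt\gamma$.

By (5) and (7) the operator $d:=hg_2+g_2h$ is positive. So is $g_2=\int_0^\infty e^{-sh}\,d\,e^{-sh}\,ds$. ■

For a real normed space $U$ and a linear mapping $T:U\to\mathcal S(H)$ we put
$$f_T(u):=\big(T(u)^2+\|u\|^2I\big)^{1/2}.$$

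**Theorem 2** *Let $U$ be 2-uniformly convex with constant $c$, and let $T:U\to\mathcal S(H)$ be linear with*
$$\|[T(u),T(v)]\|_\infty\le2\sqrt c\,\|u\|\|v\|\qquad(u,v\in U).\tag{9}$$
*Then $f_T$ is a vectorial norm, and $|T(u)|\le f_T(u)\le|T(u)|+\|u\|I$.*

**Proof.** Only the convexity of $f_T$ has to be shown. Let $\|u\|=1$, and choose $\ell\in U^*$ with $\|\ell\|=\ell(u)=1$.

First let $\ell(v)=0$, so that $\|u+tv\|\ge1$ for all $t$. At $t=0$ the convex function $\|u+tv\|^2-ct^2\|v\|^2$ then has a nonnegative right derivative and a nonpositive left derivative. Hence
$$\|u+tv\|^2\ge1+\gamma t^2,\qquad\gamma:=c\|v\|^2.$$
By (9), Lemma 1 applies to $x=T(u)$ and $y=T(v)$. Since the square root is operator monotone,
$$f_T(u+tv)\ge G(t)\ge f_T(u)+tg_1-O(|t|^3)I.$$

An arbitrary direction has the form $w=\alpha u+v$ with $\ell(v)=0$. For small $t$, homogeneity gives
$$f_T(u+tw)=(1+\alpha t)\,f_T\Big(u+\frac{t}{1+\alpha t}v\Big)\ge f_T(u)+t\big(\alpha f_T(u)+g_1\big)-O(|t|^3)I.$$
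Thus
$$f_T(u+tw)+f_T(u-tw)-2f_T(u)\ge-O(|t|^3)I.$$
By homogeneity this holds for every $u\ne0$. It is trivial for $u=0$.

It follows that for every $\eta\in H$ the restriction of $\langle f_T(\cdot)\eta,\eta\rangle$ to any line is a continuous function whose lower symmetric second derivative is nonnegative everywhere. Such a function is convex. ■

**Corollary 3** *Let $x,y\in\mathcal S(H)$ and $\kappa:=\|[x,y]\|_\infty$. Then*
$$\big((x+y)^2+\kappa I\big)^{1/2}\le\big(x^2+\tfrac\kappa2I\big)^{1/2}+\big(y^2+\tfrac\kappa2I\big)^{1/2}.$$
*In particular, $|x+y|\le|x|+|y|+\sqrt{2\kappa}\,I$.*

**Proof.** The commuting case $\kappa=0$ is clear. Otherwise give $\mathbb R^2$ the norm $(\frac\kappa2(s^2+t^2))^{1/2}$ and put $T(s,t):=sx+ty$. Then (9) holds with $c=1$. ■

**Remark.** (i) Corollary 3 extends to arbitrary bounded operators $x,y$ if $x^2$ is replaced by $x^*x$, and likewise for $y$ and $x+y$, and if
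$$\kappa:=\max\{\|x^*y-y^*x\|_\infty,\ \|xy^*-yx^*\|_\infty\}.$$
To see this, apply it to $\begin{pmatrix}0&x^*\\x&0\end{pmatrix}$ and $\begin{pmatrix}0&y^*\\y&0\end{pmatrix}$.

(ii) Neither $\|T\|$ nor any dimension enters Theorem 2. For example, let $u$ be a Hermitian $d\times d$ matrix, and let $T(u)$ be the mean of the $N$ operators $I\otimes\dots\otimes u\otimes\dots\otimes I$ on $(\mathbb C^d)^{\otimes N}$. Then $[T(u),T(v)]$ has norm at most $2\|u\|_2\|v\|_2/N$. Hence $|T(u)|$ differs from a vectorial norm by at most $\|u\|_2/\sqrt N$, uniformly in $d$.

**Theorem 4** *For a real normed space $U$ and $\kappa>0$ consider the following assertion:*

(P$_\kappa$) *$f_T$ is sublinear for every continuous linear $T:U\to\mathcal S(\mathbb C^2)$ with $\|[T(u),T(v)]\|_\infty\le\kappa\|u\|\|v\|$ for all $u,v\in U$.*

*Then:*

*(i) If $U$ is a Hilbert space of dimension at least $2$, then* (P$_\kappa$) *holds if and only if $\kappa\le2$.*

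*(ii) In general,* (P$_\kappa$) *holds for some $\kappa>0$ if and only if $U$ is 2-uniformly convex.*

**Proof.** *Sufficiency* follows in both cases from Theorem 2.

*Necessity.* For $\beta>0$ put
$$x:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad y:=\beta\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Then $\|[x,y]\|_\infty=2\beta$. In (5) we have $h=\sqrt2I$ and $g_1=\sqrt2\beta x$, so the smallest eigenvalue of $2\sqrt2g_2$ is $\gamma-\beta^2$.

Suppose that $T(u)=x$, $T(v)=y$ and $\|u+tv\|^2=1+\gamma t^2+o(t^2)$. Then $f_T(u+tv)=G(t)+o(t^2)$. Therefore convexity of $f_T$ forces
$$\gamma\ge\beta^2.\tag{10}$$

For (i) take orthonormal $u,v$, put $\beta:=\kappa/2$ and $T:=\langle\cdot,u\rangle x+\langle\cdot,v\rangle y$. This $T$ is admissible in (P$_\kappa$), and $\gamma=1$. So (10) gives $\kappa\le2$.

For (ii) put $\beta:=\kappa/8$. Suppose that $\|u\|=1$ and
$$\|u+tw\|^2=1+2\alpha t+\delta t^2+o(t^2).$$
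A functional $\ell$ with $\|\ell\|=\ell(u)=1$ satisfies $\ell(w)=\alpha$. For $v:=w-\alpha u$, homogeneity gives $\|u+tv\|^2=1+(\delta-\alpha^2)t^2+o(t^2)$. We claim that $\delta-\alpha^2\ge\beta^2\|v\|^2$.

This is clear if $v=0$. Otherwise, since $\ell(v)=0$, the Hahn–Banach theorem provides $\ell'\in U^*$ with $\ell'(u)=0$, $\ell'(v)=\|v\|$ and $\|\ell'\|\le2$. The mapping $T:=\ell(\cdot)x+\ell'(\cdot)y$ is admissible in (P$_\kappa$). So the claim follows from (10), applied to $v/\|v\|$. Consequently
$$\delta\ge\alpha^2+\beta^2\|v\|^2\ge c\,(|\alpha|+\|v\|)^2\ge c\|w\|^2,\qquad c:=\frac{\beta^2}{1+\beta^2}.$$

For arbitrary $u$ and $w$, the convex function $t\mapsto\|u+tw\|^2$ has a second order expansion almost everywhere. By homogeneity and the last estimate, its second derivative is at least $2c\|w\|^2$ almost everywhere. The singular part of its distributional second derivative is nonnegative. Hence $\|u+tw\|^2-ct^2\|w\|^2$ is convex. ■

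For the norms $f_T$ on a Hilbert space, the saddle point assertion of [4, Theorem 2] holds without the reflexivity of $\mathcal L(U,W)$ assumed there.

**Corollary 5** *In Section 3 let $U\neq\{0\}$ be a Hilbert space, $W=\mathcal S(H)$ and $f=f_T$, where $T$ is continuous and satisfies (9) with $c=1$. Suppose that $B(\bar\xi)-b\in\operatorname{int}K_V$ for some $\bar\xi\in\mathcal X$. Let $\lambda\ne0$ be a positive weak\* continuous functional, and let $e\ge0$. If $(a_0,\xi_0)\in S$ is $(\lambda,e)$-minimal, then $(a_0,\xi_0,Y_0,Z_0)$ is a $(\lambda,e)$-saddle point for some $Y_0\in\mathcal Y$ and $Z_0\in\mathcal Z$.*

**Proof.** At $u\ne0$ the mapping $f$ is differentiable. By Theorem 2 its derivative $Y$ belongs to $\mathcal Y$ and satisfies $Y(u)=f(u)$. Thus $\lambda\circ f=\max_{Y\in\mathcal Y}\lambda\circ Y$. The set $\mathcal Y$ is convex, and it is compact for pointwise weak\* convergence.

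Put $\mu:=\inf_S\lambda\circ F$. Scalar Lagrange duality gives a positive $v^*\in V^*$ with
$$\lambda(F(a,\xi))+v^*(b-B(\xi))\ge\mu\quad\text{on }\mathcal A\times\mathcal X.$$
As in [4], put $Z_0:=v^*(\cdot)I/\lambda(I)$. The minimax theorem [8] yields $Y_0\in\mathcal Y$ with $\lambda(L(a,\xi,Y_0,Z_0))\ge\mu$ on $\mathcal A\times\mathcal X$. For all admissible $a,\xi,Y,Z$ we obtain
$$\lambda(L(a_0,\xi_0,Y,Z))\le\lambda(F(a_0,\xi_0))\le\mu+\lambda(e)\le\lambda(L(a,\xi,Y_0,Z_0))+\lambda(e).$$
This contains both saddle point inequalities. ■

## 5 Existence theorems for moduli

A mapping $g$ on Hermitian matrices is called *covariant* if $g(QxQ^*)=Qg(x)Q^*$ for all unitary $Q$. In this case $g(x)$ commutes with every unitary that commutes with $x$. So $g(x)$ acts as a scalar on each eigenspace of $x$.

Let $g$ be a continuous modulus on $W_E^n$ or on its unit ball. The usual average over the unitary group,
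$$\bar g(x):=\frac12\int Q^*\big(g(QxQ^*)+g(-QxQ^*)\big)Q\,dQ,\tag{11}$$
is an even covariant modulus. It is sublinear or convex if $g$ is. Its bound on the unit ball and its Lipschitz constant do not exceed those of $g$.

**Theorem 6** *Every covariant vectorial seminorm $g:\mathcal S(\mathbb C^n)\to\mathcal S(\mathbb C^n)$ satisfies*
$$g(x)\ge(3-2\sqrt2)\,\|g(x)\|_\infty\,I\qquad\text{for all }x.$$

**Proof.** We may assume that $n\ge2$. Let $\eta_1,\eta_2$ be orthonormal eigenvectors of $x$ with eigenvalues $t_1,t_2$. Let $\mu_1,\mu_2\ge0$ be the corresponding eigenvalues of $g(x)$. Denote the span of $\eta_1,\eta_2$ by $N$, and put $\sigma:=\eta_1\eta_1^*-\eta_2\eta_2^*$. Interchanging $\eta_1$ and $\eta_2$ maps $\sigma$ to $-\sigma$. Hence $g(\sigma)$ acts on $N$ as a scalar $d_0\ge0$.

For $0\le\theta\le\pi/2$ let $x_\theta$ be the conjugate of $x$ under the rotation of $\eta_1,\eta_2$ through the angle $\theta$. Then $x-x_\theta$ is $(t_1-t_2)\sin\theta$ times a rotated copy of $\sigma$. So $g(x-x_\theta)$ acts on $N$ as the scalar $d\sin\theta$, where $d:=d_0|t_1-t_2|$. The eigenvalues of $g(x)+g(x_\theta)$ on $N$ are
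$$\mu_1+\mu_2\pm|\mu_1-\mu_2|\cos\theta.\tag{12}$$

The inequality $g(x)\le g(x_{\pi/2})+g(x-x_{\pi/2})$ gives $|\mu_1-\mu_2|\le d$. The inequality $g(x-x_{\pi/4})\le g(x)+g(x_{\pi/4})$ gives
$$d+|\mu_1-\mu_2|\le\sqrt2\,(\mu_1+\mu_2).$$
Together they imply $\sqrt2\,|\mu_1-\mu_2|\le\mu_1+\mu_2$, and hence $\mu_2\ge(3-2\sqrt2)\mu_1$. ■

**Theorem 7** *For every symmetric norm and every $n\ge2$,*
$$(3-2\sqrt2)\,\varphi_E(n)\le\operatorname{sub}(W_E^n)\le\varphi_E(n),\qquad \tfrac12\sqrt{\varphi_E(n)}\le\operatorname{con}(W_E^n)\le\sqrt{\varphi_E(n)}.$$

**Proof.** The upper bounds follow from the sublinear modulus $\|x\|_\infty I$ and from the convex modulus $tI+x^2/(4t)$ with $t=\frac12\varphi_E(n)^{-1/2}$.

For the lower bounds we may assume by (11) that $g$ is even and covariant. Let $x$ be a projection of rank one. Then $g(x)=\mu_1x+\mu_2(I-x)$ with $\mu_1\ge1$ and $\mu_2\ge0$. If $g$ is sublinear, Theorem 6 gives $g(x)\ge(3-2\sqrt2)I$, which proves the first bound.

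Now let $g$ be convex, and use the notation of the preceding proof. We have
$$2g\big(\tfrac12(x-x_\theta)\big)\le g(x)+g(x_\theta).$$
A covariant modulus dominates the absolute value, so the left side is at least $\sin\theta$ on $N$. By (12),
$$\sin\theta+|\mu_1-\mu_2|\cos\theta\le\mu_1+\mu_2.$$
Maximizing over $\theta$ gives $4\mu_1\mu_2\ge1$. Therefore
$$\|g(x)\|_E^2\ge\max\{\mu_1,\mu_2\}\cdot\min\{\mu_1,\mu_2\}\,\varphi_E(n)\ge\varphi_E(n)/4.\qquad■$$

We turn to Lipschitz moduli. Up to the value of the constant, assertion (i) of the next theorem is due to Davies [6] and Kosaki [14]. We include it because its proof also leads to (ii). The double logarithm in (ii) has the same origin as in the estimates for $|x|$ by Kato [13] and by Aleksandrov and Peller [2]. The main point is (iii), which applies to every modulus.

**Theorem 8** *There is an absolute constant $C_1$ such that the following assertions hold for every symmetric norm.*

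*(i) The modulus $|x|$ has Lipschitz constant at most $7\tau_{2n}(E)$ on $W_E^n$.*

*(ii) $\operatorname{lip}(W_E^n)\le C_1\log(2+\log\varphi_E(n))$.*

*(iii) Suppose that positive integers $r_1,\dots,r_{2k}$ satisfy $\sum r_i\le n$ and $\varphi_E(r_{i+1})\ge4k^3\varphi_E(r_i)$ for $i<2k$. Then $\operatorname{lip}(W_E^n)\ge\tau_k(E)/3$.*

**Proof.** Let $\delta>0$ and $\rho(t):=(t^2+\delta^2)^{1/2}$. Let $x,y\in W_E^n$ have eigenvalues $s_i$ and $t_j$. We use an eigenbasis of $x$ for the rows and one of $y$ for the columns. Then $\rho(x)-\rho(y)$ is the entrywise product of $x-y$ with
$$\frac{s_i+t_j}{\rho(s_i)+\rho(t_j)}=\frac{s_i}{\rho(s_i)}\cdot\frac{1+\omega_{ij}}2+\frac{t_j}{\rho(t_j)}\cdot\frac{1-\omega_{ij}}2,$$
where
$$\omega_{ij}:=\tanh\frac{u_i-v_j}2,\qquad u_i:=\log\frac{\rho(s_i)}\delta,\qquad v_j:=\log\frac{\rho(t_j)}\delta.$$
By (3),
$$\|\rho(x)-\rho(y)\|_E\le(1+\|\omega\|_M)\,\|x-y\|_E.\tag{13}$$

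(i) The function $\chi(t):=2/(1+e^{|t|})$ is even, convex on $[0,\infty[$, and decreases there from $1$ to $0$. By Pólya's criterion it is the Fourier transform of a probability measure. So (3) gives $\|(\chi(u_i-v_j))\|_M\le1$.

Let $m_{ij}$ be $1$ if $u_i\le v_j$ and $0$ otherwise. After reordering, $m$ is a submatrix of the triangular pattern of size $2n$. Since
$$\omega_{ij}=(1-2m_{ij})\big(1-\chi(u_i-v_j)\big),$$
we have $1+\|\omega\|_M\le3+4\tau_{2n}(E)\le7\tau_{2n}(E)$. Now let $\delta\to0$ in (13).

(ii) Put $\delta(x):=\|x\|_E/\varphi_E(n)$ and consider the modulus $g(x):=(x^2+\delta(x)^2I)^{1/2}$. Suppose that $\delta:=\delta(x)\ge\delta(y)$ and $\delta>0$. Then all $u_i,v_j$ lie in $[0,\Lambda]$, where $\Lambda:=\log(2\varphi_E(n))$. By (3) and the addition formula, the matrix $(\sin(s(u_i-v_j)))$ has multiplier norm at most $\min\{1,2s\Lambda\}$ for $s>0$. The identity
$$\tanh\frac t2=2\int_0^\infty\frac{\sin (st)}{\sinh(\pi s)}\,ds$$
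therefore bounds $\|\omega\|_M$ by an absolute multiple of $\log(2+\Lambda)$. Moreover $g(x)=\rho(x)$ and
$$\|\rho(y)-g(y)\|_E\le(\delta(x)-\delta(y))\,\varphi_E(n)\le\|x-y\|_E.$$
Together with (13) this proves (ii).

(iii) Let $g$ be a modulus with Lipschitz constant at most $L$. We replace $g$ by a locally uniform limit of a subsequence of $g(\nu x)/\nu$, $\nu\in\mathbb N$, and then apply (11). So we may assume that $g(0)=0$ and that $g$ is covariant. For a skew-adjoint matrix $w$, compare the values of $g$ at $e^{sw}xe^{-sw}$ and at $x$. Letting $s\to0$ gives
$$\|[w,g(x)]\|_E\le L\,\|[w,x]\|_E.\tag{14}$$

Choose mutually orthogonal projections $P_i$ of rank $r_i$ and put
$$a_i:=1/\varphi_E(r_i),\qquad x:=\sum_{i=1}^{2k}(-1)^{i+1}a_iP_i.$$
On the range of $P_i$ the operator $g(x)$ acts as a scalar $c_ia_i$. Since $g(x)\ge\pm x$ and $\|g(x)\|_E\le L\|x\|_E\le2kL$, we have $1\le c_i\le2kL$. Consider the $k\times k$ matrix of divided differences
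$$\psi_{ij}:=\frac{c_{2i-1}a_{2i-1}-c_{2j}a_{2j}}{a_{2i-1}+a_{2j}}.$$

We first show that $\|\psi\|_M\le2L$. Take unit vectors $\eta_i$ in the ranges of the $P_i$. For a $k\times k$ matrix $z$ put $\tilde z:=\sum z_{ij}\eta_{2i-1}\eta_{2j}^*$. Then $\|z\|_E\le\|\tilde z+\tilde z^*\|_E\le2\|z\|_E$. Let
$$w_0:=-\sum_{i,j}\frac{z_{ij}}{a_{2i-1}+a_{2j}}\,\eta_{2i-1}\eta_{2j}^*,\qquad w:=w_0-w_0^*.$$
Then $[w,x]=\tilde z+\tilde z^*$, and $[w,g(x)]$ is the same expression formed with $(\psi_{ij}z_{ij})$. So (14) gives the asserted bound.

Next put $\alpha_i:=c_{2i-1}$, $\beta_j:=c_{2j}$ for $j<k$, and $\beta_k:=1$. Define
$$m_{ij}:=\alpha_i\quad(i\le j),\qquad m_{ij}:=-\beta_j\quad(i>j).$$
In both cases
$$|\psi_{ij}-m_{ij}|=(c_{2i-1}+c_{2j})\,\frac{\min\{a_{2i-1},a_{2j}\}}{a_{2i-1}+a_{2j}}\le\frac{4kL}{4k^3}=\frac L{k^2}.$$
By (3) we get $\|m\|_M\le3L$, and consequently $1\le\alpha_i,\beta_j\le3L$. Thus $\|(m_{ij}+\beta_j)\|_M\le6L$.

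Finally, the formula
$$\frac1{\alpha_i+\beta_j}=\int_0^\infty e^{-s\alpha_i}e^{-s\beta_j}\,ds$$
shows that the matrix on its left has multiplier norm at most $\frac12$. The entrywise product $(m_{ij}+\beta_j)/(\alpha_i+\beta_j)$ is exactly the triangular pattern. Hence $\tau_k(E)\le3L$. ■

**Corollary 9** *For $1\le p<\infty$ and $n\ge2$, up to absolute constant factors,*
$$\operatorname{sub}(W_p^n)\asymp n^{1/p},\qquad\operatorname{con}(W_p^n)\asymp n^{1/(2p)},\qquad\operatorname{lip}(W_p^n)\asymp\min\Big\{p^*,\ \log\Big(2+\frac{\log n}p\Big)\Big\}.$$

**Proof.** In view of Theorems 7 and 8 and of (4), only the last lower bound remains. Put $\Lambda:=(\log n)/p$. The Lipschitz constant of a modulus is at least $1$, so we may assume that $\Lambda\ge24$. Let $k\ge2$ be the integer part of $\min\{\sqrt{\Lambda/6},\,e^{p^*}\}$.

Put $R:=\lceil(4k^3)^p\rceil$ and $r_i:=R^{i-1}$. Then
$$\sum_{i=1}^{2k}r_i\le R^{2k}\le(2k)^{6kp}\le e^{6k^2p}\le n,$$
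so Theorem 8 (iii) applies. On $k\times k$ matrices, $\|\cdot\|_p$ is equivalent within the factor $k^{1/p^*}\le e$ to $\|\cdot\|_1$ if $p\le2$, and to $\|\cdot\|_\infty$ if $p\ge2$. Hence (4) gives $\tau_k(p)\ge(c_0/e)\log k$, which has the required order. ■

**Theorem 10** *For a symmetric norm the following assertions are equivalent:*

*(i) $W_E$ has a continuous sublinear modulus;*

*(ii) $W_E$ has a continuous convex modulus;*

*(iii) $\varphi_E$ is bounded, that is, $W_E$ is the space of all compact self-adjoint operators on $\ell_2$ with a norm equivalent to $\|\cdot\|_\infty$.*

*If these assertions fail, then*
$$\tfrac13\sup_k\tau_k(E)\le\operatorname{lip}(W_E)\le7\sup_k\tau_k(E),$$
*and $W_E$ has a Lipschitz modulus if and only if $|x|$ itself is Lipschitz.*

**Proof.** Clearly (i) implies (ii). Compression to the first $n$ coordinates shows that (1) applies to $W_E^n$ and $W_E$. By Theorem 7, (ii) therefore implies (iii).

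Assume (iii). We may work with the operator norm. Let $P_n$ be the projection onto the first $n$ coordinates, with $P_0=0$. Let $d_n(x)$ be the distance from $x$ to $P_nW_EP_n$. These seminorms decrease pointwise to $0$, so
$$g(x):=6\sum_{n\ge1}d_{n-1}(x)\,(P_n-P_{n-1})$$
is a continuous vectorial seminorm with compact values.

Let $\|x\|_\infty=1$, and for $t>0$ let $n(t)$ be the least $n$ with $d_n(x)\le t$. Then $g(x)=6\int_0^1P_{n(t)}\,dt$. Choose $x_j\in P_{n(2^{-j})}W_EP_{n(2^{-j})}$ with $\|x-x_j\|_\infty\le2^{-j}$; in particular $x_0=0$. For $j\ge1$ we have
$$\pm(x_j-x_{j-1})\le3\cdot2^{-j}P_{n(2^{-j})}\le6\int_{2^{-j-1}}^{2^{-j}}P_{n(t)}\,dt.$$
Summation gives $\pm x\le g(x)$, which proves (i).

Now let $\varphi_E$ be unbounded. For every $k$, the hypothesis of Theorem 8 (iii) is satisfied when $n$ is large. With (1) this gives the lower bound for $\operatorname{lip}(W_E)$. If $\sup_k\tau_k(E)<\infty$, then Theorem 8 (i) shows that $|x|$ is Lipschitz on the finite rank operators, with the stated constant. The estimate extends to $W_E$ by density and by the continuity of $|x|$ in the operator norm. ■

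A von Neumann algebra is called *subhomogeneous* if it is a finite direct sum of algebras $L_\infty(\Omega_k;\mathbb C^{k\times k})$. By the type decomposition [18], every other von Neumann algebra contains nonzero $n\times n$ matrix units for every $n$. We write $L_p(\mathcal M)_h$ for the self-adjoint part of the Haagerup space $L_p(\mathcal M)$, and $\operatorname{Tr}$ for the canonical functional on $L_1(\mathcal M)$, see [17].

**Theorem 11** *Let $\mathcal M$ be a von Neumann algebra and $1\le p<\infty$. The following assertions are equivalent:*

*(i) $L_p(\mathcal M)_h$ has a continuous sublinear modulus;*

*(ii) $L_p(\mathcal M)_h$ has a continuous convex modulus;*

*(iii) $L_1(\mathcal M)_h$ has a Lipschitz modulus;*

*(iv) $\mathcal M$ is subhomogeneous.*

**Proof.** *Sufficiency of (iv).* The elements of these spaces are matrix-valued functions of bounded matrix size. The formula $g(x)(\omega):=\|x(\omega)\|_\infty I$ defines a sublinear Lipschitz modulus.

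*Necessity of (iv).* Suppose that $\mathcal M$ is not subhomogeneous, and let $(e_{ij})$ be nonzero $n\times n$ matrix units in $\mathcal M$. Choose a positive $h=e_{11}he_{11}\in L_p(\mathcal M)$ of norm one, and put
$$J(x):=\sum_{i,j}x_{ij}\,e_{i1}he_{1j},\qquad\Pi(y):=\big(\operatorname{Tr}(h^{p-1}e_{1i}\,y\,e_{j1})\big)_{i,j},$$
where $h^0:=e_{11}$. Diagonalizing $x$ shows that $J:W_p^n\to L_p(\mathcal M)_h$ is a positive isometry. The mapping $\Pi$ is adjoint to the analogous isometry for the conjugate exponent, built from $h^{p-1}$. So $\Pi$ is a positive contraction, and $\Pi J=\mathrm{id}$.

Since $n$ is arbitrary, (1) and Corollary 9 exclude (i) and (ii). The same argument with $p=1$ excludes (iii). ■

The Lipschitz decomposition problem [16] asks whether every Banach space $W$ with a closed generating cone admits Lipschitz mappings $x\mapsto x^\pm\in K_W$ such that $x=x^+-x^-$.

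**Corollary 12** *The self-adjoint trace class $W_1$ admits no Lipschitz decomposition. Neither does the separable reflexive space $\big(\bigoplus_nW_1^n\big)_{\ell_2}$ with the coordinatewise order.*

**Proof.** Both cones are closed and generating. A Lipschitz decomposition would give the Lipschitz modulus $x^++x^-$. In both cases (1) applies with $W_0=W_1^n$ for every $n$, and $\operatorname{lip}(W_1^n)\to\infty$ by Corollary 9. ■

**Remark.** (i) By Theorem 10, condition (M) fails for the identity of every Schatten class $W_p$ with $p<\infty$. This includes $W_2$, which is a Hilbert space with a self-dual cone.

(ii) Continuity is essential in Theorems 10 and 11. Suppose that $K_W$ is generating. Choose a Hamel basis $(b_i)$ of $W$ and elements $k_i\ge\pm b_i$. Then $\sum t_ib_i\mapsto\sum|t_i|k_i$ is a sublinear modulus, in general a discontinuous one.

(iii) We do not claim that the constant $3-2\sqrt2$ in Theorem 6 is optimal. We also do not know an order-theoretic characterization of all ordered Banach spaces that have a continuous sublinear modulus.
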